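\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Er}{\mathsf{E}}
\newcommand{\No}{\mathsf{N}}
\newcommand{\Qs}{Q_{\mathrm{stab}}}
\newcommand{\Qg}{Q^{(1)}}
\newcommand{\Rh}{R_{\mathrm{hash}}}

\begin{document}

\title{Stabiliser codes fall short of the capacity\\
of the depolarising channel in large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that stabiliser codes do not in general achieve the quantum capacity
of the depolarising channel. At depolarising probability $1/3$, among others,
and in every sufficiently large dimension $d$, random codes from a Gaussian
ensemble exceed the best stabiliser rate by a constant independent of $d$.
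This holds for the Pauli group of any abelian group of order $d$, including
the multi-qubit Pauli group, and it allows arbitrary degeneracy and arbitrary
decoders. For prime $d\to\infty$ we obtain more. At any fixed depolarising
probability below $1/2$, the best stabiliser rate is the hashing rate up to a
vanishing term, and near probability $1/2$ its distance from the capacity
approaches one qubit per use, the largest value possible. At probability
$1/2-d^{-\alpha}$, with $0<\alpha<1$ fixed, stabiliser codes attain only a
fraction $O(1/\log d)$ of the capacity. The proofs interpolate between
depolarising noise and erasures, for which the group structure of the code
imposes an integrality constraint. The case of a single qubit remains open.
\end{abstract}

\maketitle

\section{Problem and background}

The \emph{depolarising channel} on $\mathbb{C}^d$ is
\[
  \cN(\rho)=\lambda\rho+\mu\,\openone/d,\qquad \mu=1-\lambda .
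\]
We assume $1/2<\lambda<1$ throughout and put $\delta=\lambda-1/2$. Logarithms
are natural, so that one qubit counts as $\ln 2$.

If an input state $\rho$ is purified by a reference $R$, and $B$ denotes the
output, the \emph{coherent information} is $I_c(\rho;\cN)=H(B)-H(RB)$. It is
an achievable rate for entanglement transmission~\cite{LSD}, so the quantum
capacity $Q$ satisfies
\[
  Q\ \geq\ \Qg:=\max_\rho I_c(\rho;\cN).
\]
Hayden, Shor and Winter~\cite{HSW} reach this rate with the span of Gaussian
random vectors, distorted according to $\rho$. They analyse it through
classical decoders for two Fourier-conjugate bases, and suggest that these
decoders play the part of the basis and phase error measurements of a
conventional quantum code. A quantum decoder has since been assembled from
the two classical ones~\cite{decoder}. Here we ask whether conventional codes
can actually match the Gaussian ones, on the channel that is their standard
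noise model.

By a conventional code we mean a stabiliser code~\cite{stabiliser}. Label a
basis of $\mathbb{C}^d$ by any abelian group $A$ of order $d$. The shifts and
characters of $A$ give Pauli operators $W(v)$, indexed by the group
$V=A\times\widehat A$ of order $q=d^2$. For $A=\mathbb{Z}_2^\ell$ they are
the Pauli operators on $\ell$ qubits. Tensor products are indexed by $V^n$,
whose coordinates we call \emph{letters}. For a subgroup $L\subseteq V^n$, let
$L^\perp$ consist of those $v$ for which $W(v)$ commutes with $W(L)$; then
$|L||L^\perp|=q^n$. A \emph{stabiliser code} is a joint eigenspace of $W(S)$
for a subgroup
\[
  S\subseteq C:=S^\perp .
\]
Its dimension is $N=d^n/|S|$.

Let $\Qs$ be the supremum of the rates achievable by isometric encodings onto
stabiliser codes, with arbitrary decoding maps and entanglement fidelity
tending to one. Write $I_c(S)$ for the coherent information of
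$\cN^{\otimes n}$ at the maximally mixed state of the code. The usual
converse~\cite{converse} gives
\begin{equation}
  \label{eq:converse}
  \Qs\leq\sup_{n,S}\frac1n I_c(S).
\end{equation}
For prime $d$, Hamada~\cite{Hamada} proved equality. In particular
stabiliser codes then achieve the \emph{hashing rate}~\cite{BDSW}
$\Rh=I_c(\openone/d;\cN)$. Hamada also raised the possibility that the right
hand side of eq.~(\ref{eq:converse}) is the full quantum capacity, for this
and every other Pauli channel~\cite[Sec.~VIII]{Hamada}. We show that this
fails for the depolarising channel itself.

To state the results, define for $x>0$
\begin{align*}
  \varphi(x)&=(\lambda+\mu x)\ln(\lambda+\mu x)-\lambda\ln\lambda-\mu x\ln(\mu x),\\
  g(x)&=2\delta\ln x+\varphi(1)-\varphi(x).
\end{align*}
We will see that $g$ has a unique maximiser $x_\lambda$, which increases
strictly from $0$ to $1$ as $\lambda$ goes from $1/2$ to
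$\lambda_*\approx0.682$. Put $\Gamma=g(x_\lambda)$.

\begin{theorem}
  \label{thm:all}
  Let $1/2<\lambda<\lambda_*$ be such that $1/x_\lambda$ is not an integer.
  There are $\kappa>0$ and $d_0$, depending only on $\lambda$, such that for
  every abelian group $A$ of order $d\geq d_0$,
  \[
    \Qs\leq\Qg-\kappa .
  \]
\end{theorem}

The condition on $x_\lambda$ removes only a sequence of values decreasing to
$1/2$. It is satisfied by $\lambda=2/3$. The gap in
Theorem~\ref{thm:all} is numerically small, but in prime dimension it becomes
as large as it can be.

\begin{theorem}
  \label{thm:prime}
  For every prime $d$ and every $1/2<\lambda<1$,
  \[
    \Rh\leq\Qs\leq\Rh+3\exp\bigl(-\sqrt{\delta\ln d}\,\bigr).
  \]
  Consequently, for fixed $\lambda<\lambda_*$ and $d\to\infty$ through the
  primes, $\liminf\,(\Qg-\Qs)\geq\Gamma>0$. Moreover $\Gamma\to\ln2$ as
  $\lambda\to1/2$.
\end{theorem}

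No gap above $\ln 2$ is possible here. Indeed, $\cN$ is a degraded erasure
channel, so $Q\leq2\delta\ln d\leq\Rh+\ln2$ by~\cite{erasure} and
eq.~(\ref{eq:flat}) below. Closer to $\lambda=1/2$, stabiliser codes lose
almost the whole capacity.

\begin{theorem}
  \label{thm:ratio}
  Fix $0<\alpha<1$ and let $\delta=d^{-\alpha}$. For all sufficiently large
  primes $d$,
  \[
    \Qs\leq\frac{84}{\alpha^2}\,\delta,
    \qquad\text{whereas}\qquad
    \Qg\geq(1-\alpha)\,\delta\ln d .
  \]
\end{theorem}

The same upper bounds apply to \emph{arbitrary} encoders if the decoder
measures a stabiliser syndrome and applies a Pauli correction
(Proposition~\ref{prop:decoder}). In these regimes, then, a
capacity-achieving decoder cannot be a measurement of basis and phase errors
in the literal sense.

\medskip
What makes $\Qs$ hard to bound is degeneracy: stabiliser codes can exceed the
hashing rate~\cite{degenerate}, so all block lengths in
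eq.~(\ref{eq:converse}) matter. Recent work shows that for qubits at low
noise they do not exceed it~\cite{CSScap,lownoise}. Mao and
Fang~\cite{MaoFang} prove that $Q=\Rh$, attained by stabiliser codes, in
every dimension for noise up to order $1/d$. Tomamichel~\cite{Tomamichel}
proves a strong converse within the stabiliser class, without identifying its
rate with $Q$. On the other side, non-additive codes can be better at a fixed
length and distance~\cite{nonadditive}, and permutation-invariant codes have
passed the best \emph{known} stabiliser thresholds of the qubit
channel~\cite{symmetric}. There are also specially constructed states from
which entanglement can be distilled, but not by stabiliser
operations~\cite{nomagic}. We know of no earlier separation of $\Qs$ from $Q$
for a depolarising channel.

Our strategy is to compare the noise with erasures. Under erasures, the
information that the other letters give about any one letter is the logarithm
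of the index of a subgroup. The best subspace input behaves as if that index
were $1/x_\lambda$, and Theorem~\ref{thm:all} exploits the mismatch. In prime
dimension the index can only be $1$, $d$ or $d^2$, which leads to the
stronger results.

Several of the tools are borrowed. Replacing one channel by another, a letter
at a time, comes from the theory of broadcast channels~\cite{broadcast}. The
function $f$ below is an integrated EXIT function~\cite{EXIT}; its convexity
was used for stabiliser codes by Delfosse and Z\'emor~\cite{DZ}.
Eq.~(\ref{eq:cleaning}) is the counting form of the cleaning
lemma~\cite{cleaning}. The idea that over a large field a satisfied check
certifies its letters is that of verification decoding~\cite{LM}.

\medskip
Section~\ref{sec:gauss} evaluates the rate of the Gaussian codes.
Section~\ref{sec:erasures} turns $I_c(S)$ into a classical quantity and sets
up the interpolation, which section~\ref{sec:analysis} uses to prove the
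three theorems. Three facts about a single letter are proved in the appendix.

\section{Gaussian codes on a subspace}
\label{sec:gauss}

We apply the coding theorem of~\cite{HSW} to the maximally mixed state
$\rho_r$ on an $r$-dimensional subspace of $\mathbb{C}^d$. The output has
eigenvalues $\lambda/r+\mu/d$ and $\mu/d$, with multiplicities $r$ and $d-r$.
Thus
\[
  H(B)=\lambda\ln r+\mu\ln d+\varphi(1)-\varphi(r/d).
\]
The state of $RB$ is a depolarised pure state in dimension $rd$, so the same
formula applies to it with $(1,rd)$ in place of $(r,d)$. Subtracting,
\begin{equation}
  \label{eq:flat}
  I_c(\rho_r;\cN)=2\delta\ln r-\varphi(r/d)+\varphi\bigl(1/(rd)\bigr).
\end{equation}
The function $\varphi$ increases from $\varphi(0)=0$, and
$\varphi(1)\leq\ln2$. Comparing with $r=d$ gives
\begin{equation}
  \label{eq:gain}
  \Qg\geq\Rh+g(r/d).
\end{equation}

Next,
\begin{equation}
  \label{eq:gprime}
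  xg'(x)=\lambda-\mu-\mu x\ln\Bigl(1+\frac{\lambda}{\mu x}\Bigr)
\end{equation}
decreases strictly from $\lambda-\mu$ to $-\mu$ on $(0,\infty)$. Its zero is
the maximiser $x_\lambda$. In terms of $y=\mu x_\lambda/\lambda$, the equation
for it is $y\ln(1+1/y)=1-\mu/\lambda$, which shows that $x_\lambda$ increases
strictly with $\lambda$ and tends to $0$ at $\lambda=1/2$. It equals $1$ when
$\mu\ln(1/\mu)=1-2\mu$, and this defines $\lambda_*$. For $\lambda=2/3$ the
equation is $x\ln(1+2/x)=1$, so $1/2<x_\lambda<1$.

For fixed $\lambda<\lambda_*$ we have $\Gamma>g(1)=0$. Taking
$r=\lceil x_\lambda d\rceil$ in eq.~(\ref{eq:gain}),
\begin{equation}
  \label{eq:lower}
  \Qg\geq\Rh+\Gamma-o(1)\qquad(d\to\infty).
\end{equation}
Also $g\leq\ln 2$ on $(0,1]$, while $g(x)\to\ln2$ if first $\lambda\to1/2$
and then $x\to0$. Hence $\Gamma\to\ln2$ as $\lambda\to1/2$.

For $\delta=d^{-\alpha}$, take instead $r=\lfloor\delta d/\ln d\rfloor$. Since
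$\varphi(x)\leq x\ln(e/x)$ on $(0,1]$, we have $\varphi(r/d)\leq2\delta$ for
large $d$. By eq.~(\ref{eq:flat}),
\[
  \Qg\geq2\delta(\ln r-1)=\bigl(2-o(1)\bigr)(1-\alpha)\,\delta\ln d .
\]
This supplies all the lower bounds in our theorems. It remains to bound
$I_c(S)/n$ from above, uniformly in $n$ and $S$.

\section{Stabiliser codes and erasures}
\label{sec:erasures}

\subsection{Classical observations}

We use two classical channels on $V$. The erasure channel $\Er_t$ reveals its
input with probability $t$, and otherwise outputs a blank. The noisy channel
$\No_t$ keeps its input with probability $t$, and otherwise outputs a uniform
element of $V$, without saying which happened. So $\No_t$ is a degraded
version of $\Er_t$. We also allow a random choice among such channels, with
the choice included in the output. For a distribution $P$ on $V$, put
\[
  D(P)=\ln q-H(P),\qquad P^t=tP+(1-t)/q .
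\]

An \emph{observation} applies one of these channels to each letter of
$X\in V^n$, independently, and produces $Y$. For a subgroup
$L\subseteq V^n$, let $\Delta_L$ be the relative entropy of the law of $Y$
when $X$ is uniform on $L^\perp$, with respect to its law when $X$ is uniform
on $V^n$. Replacing $L^\perp$ by one of its cosets does not change this
quantity. Therefore, if $X$ is uniform on $C$ and $U=X+S$ is its coset,
\begin{equation}
  \label{eq:logical}
  \Delta_C-\Delta_S=I(U:Y).
\end{equation}
Both $\Delta_L$ and $\Delta_C-\Delta_S$ can only decrease when the
observation is degraded.

Let $P_i$ be the posterior distribution of $X_i$ given all outputs except the
$i$th. The reference law in $\Delta_L$ is a product. By the chain rule,
$\Delta_L$ is thus a term independent of the $i$th channel, plus
$\EE\,h(P_i)$, where
\[
  h(P)=tD(P)\ \text{ for }\Er_t,\qquad h(P)=D(P^t)\ \text{ for }\No_t .
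\]
The same decomposition holds for $I(X:Y)$, with $h(P)$ the mutual information
of the $i$th channel on input $P$.

\begin{lemma}[Interpolation]
  \label{lem:interp}
  Let each letter in a set $J$ independently use one channel with probability
  $s$ and another with probability $1-s$, the choices being announced. Let
  $h_1$ and $h_0$ be their respective functions. Then the derivative in $s$
  of $\Delta_L$, or of $I(X:Y)$, is
  $\sum_{i\in J}\EE\,[h_1(P_i)-h_0(P_i)]$.
\end{lemma}
\begin{proof}
  Give each letter its own parameter $s_i$. By the decomposition above, the
  quantity is affine in $s_i$, with slope $\EE\,[h_1(P_i)-h_0(P_i)]$. Now set
  all $s_i=s$.
\end{proof}

For a set $T$ of letters, let $L_T$ be the subgroup of elements of $L$
supported in $T$. It is the annihilator in $V^T$ of the projection of
$L^\perp$. So an observation which reveals exactly the letters in $T$ has
\[
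  \Delta_L=\ln|L_T| .
\]
Define
\[
  k_i(T)=\frac{|S_{T\cup\{i\}}|}{|S_{T\setminus\{i\}}|},
  \qquad
  f(t)=\frac1n\,\EE\ln|S_T| ,
\]
where in $f(t)$ each letter belongs to $T$ independently with probability $t$.
The number $k_i(T)$ is the order of the projection of $S_{T\cup\{i\}}$ onto
letter $i$. It is an integer between $1$ and $q$, non-decreasing in $T$. For
$X$ uniform on $C$ and $i\notin T$, the letters in $T$ confine $X_i$ to a
coset of index $k_i(T)$. Differentiating,
\begin{equation}
  \label{eq:fprime}
  f'(t)=\frac1n\sum_i\EE\ln k_i(T).
\end{equation}
In particular $f$ is convex, with $0\leq f'\leq2\ln d$.

\subsection{The coherent information}

The channel $\cN^{\otimes n}$ applies $W(e)$, where the letters of $e$ are
independent outputs of $\No_\lambda$ on input $0$. We reserve the symbol
\[
  \Delta=\Delta_S/n
\]
for the observation that applies $\No_\lambda$ to every letter.

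\begin{lemma}
  \label{lem:Ic}
  For this observation,
  \begin{equation}
    \label{eq:Ic1}
    I_c(S)=\Delta_C-\Delta_S-\ln N .
  \end{equation}
  Furthermore, for $0<\gamma\leq\lambda$,
  \begin{equation}
    \label{eq:Ic2}
    \frac1n I_c(S)\leq\Rh+f(\mu+\gamma)-\Delta+d^{-\gamma}.
  \end{equation}
\end{lemma}
\begin{proof}
  Let $|\Phi\rangle$ be maximally entangled between $R$ and the code. The
  vectors $W(e)|\Phi\rangle$ agree up to a phase within a coset of $S$, and
  are orthogonal for different cosets. The images of the code under $W(e)$
  coincide within a coset of $C$, and are orthogonal for different cosets.
  Thus $H(RB)=H(e+S)$ and $H(B)=\ln N+H(e+C)$, in terms of the entropies of
  the random cosets. On the other hand,
  \begin{equation}
    \label{eq:syndrome}
    \Delta_L=n\ln q-H(X+e)=\ln|L|-H(e+L^\perp).
  \end{equation}
  With $|C|/|S|=N^2$ this gives eq.~(\ref{eq:Ic1}). As
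  $n\Rh=n\ln d-H(e)$, it also gives
  \[
    I_c(S)=n\Rh+H(e\,|\,e+S)-n\Delta .
  \]

  Now take $X$ uniform on $S$, so that $H(e\,|\,e+S)=H(X\,|\,X+e)$. If $X$
  were observed through $\Er_{\lambda-\gamma}$ instead, its conditional
  entropy would be $nf(\mu+\gamma)$. Interpolate between the two
  observations. By Lemma~\ref{lem:interp} for $I(X:Y)$, and
  Lemma~\ref{lem:capable} in the appendix,
  $H(X\,|\,X+e)\leq nf(\mu+\gamma)+nd^{-\gamma}$.
\end{proof}

The same orthogonality shows that a syndrome decoder gains nothing from a
more general encoder.

\begin{proposition}
  \label{prop:decoder}
  Suppose that the decoder measures the syndrome $\sigma\in V^n/C$ of a
  stabiliser code, applies a correction $W(c_\sigma)^\dagger$ with
  $c_\sigma\in\sigma$, and identifies the code with $\mathbb{C}^N$. With such
  decoders, no encoders achieve a rate above $\Qs$.
\end{proposition}
\begin{proof}
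  The entanglement fidelity is the expectation, in the encoded state, of
  \[
    \EE_e\sum_\sigma W(c_\sigma-e)|\Phi\rangle\langle\Phi|W(c_\sigma-e)^\dagger .
  \]
  Every non-zero eigenvalue of this operator has the form
  $\sum_\sigma\Pr\{e\in c_\sigma-v+S\}$ for some $v\in V^n$. This is the
  fidelity that the stabiliser code itself attains with the set of
  corrections $\{c_\sigma-v\}$.
\end{proof}

\section{Performance analysis}
\label{sec:analysis}

\subsection{An arbitrary Pauli group}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
In view of eq.~(\ref{eq:Ic2}), the main task is to keep $f(\mu)-\Delta$ a
fixed distance below $\Gamma$. We derive two bounds on it. One is good when
$f$ is steep just below $\mu$, and the other when it is not.

For $0<t<\lambda$, put $g_t(x)=g(x)+(\mu-t)\ln x$. By
eq.~(\ref{eq:gprime}), $xg_t'(x)$ decreases from $\lambda-t$ to $-t$, so
$g_t$ has a finite maximum at the zero of $g_t'$. Interpolating from $\Er_t$
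to $\No_\lambda$ on all letters gives
\begin{equation}
  \label{eq:path}
  f(t)-\Delta=\frac1n\sum_i\int_0^1
     \EE\bigl[tD(P_i)-D(P_i^\lambda)\bigr]\,ds .
\end{equation}
Lemma~\ref{lem:identity} says that
\begin{equation}
  \label{eq:identity}
  tD(P)-D(P^\lambda)=\EE_{v\sim P}\;g_t\Bigl(\frac1{qP(v)}\Bigr),
\end{equation}
and hence
\begin{equation}
  \label{eq:crude}
  f(t)-\Delta\leq\max_{x>0}g_t(x).
\end{equation}

For $t=\mu$ we improve on this using the support of $P_i$. On
$(0,x_\lambda]$, the derivative $g'$ is the product of the non-negative
decreasing functions $xg'(x)$ and $1/x$. So
$\hat g(x)=g(\min\{x,x_\lambda\})$ is a concave non-decreasing majorant of
$g$. The argument of $g_t$ in eq.~(\ref{eq:identity}) has mean
$|\operatorname{supp}P|/q$. By Jensen's inequality,
\[
  \mu D(P)-D(P^\lambda)\leq\hat g(1/k)
  \qquad\text{whenever }|\operatorname{supp}P|\leq q/k .
\]

Here integrality enters. By hypothesis there is an integer $k_0\geq1$ with
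$k_0<1/x_\lambda<k_0+1$. Let
\[
  c=\inf_{k\in\mathbb{N},\ k>k_0}\frac{\Gamma-g(1/k)}{\ln(k/k_0)} .
\]
Each ratio is positive, and the ratios tend to $2\delta$, so $c>0$. For every
integer $k\geq1$ we then have
$\hat g(1/k)\leq\Gamma-c\,(\ln k-\ln k_0)_+$, where $(\cdot)_+$ is the
positive part.

At time $s$ of the interpolation from $\Er_\mu$, the set $T$ of revealed
letters has density $(1-s)\mu$, and $P_i$ is supported in a coset of index
$k_i(T)$. Eqs.~(\ref{eq:path}) and (\ref{eq:fprime}), with the convexity of
the positive part, give
\begin{equation}
  \label{eq:steep}
  f(\mu)-\Delta\leq\Gamma-\frac c\mu\int_0^\mu\bigl(f'(a)-\ln k_0\bigr)_+\,da .
\end{equation}

Now choose $t=\mu+g'(1/k_0)/k_0$. This lies in $(0,\mu)$ by
eq.~(\ref{eq:gprime}), and it makes $1/k_0$ the maximiser of $g_t$. Put
\[
  \xi=f(\mu)-f(t)-(\mu-t)\ln k_0 .
\]
Eqs.~(\ref{eq:steep}) and (\ref{eq:crude}) imply, respectively,
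\[
  f(\mu)-\Delta\leq\Gamma-\frac c\mu\,\xi,
  \qquad
  f(\mu)-\Delta\leq g(1/k_0)+\xi .
\]
Eliminating $\xi$, we obtain
\begin{equation}
  \label{eq:Gammaprime}
  f(\mu)-\Delta\leq\Gamma':=\frac{\mu\Gamma+c\,g(1/k_0)}{\mu+c}<\Gamma .
\end{equation}
The constant $\Gamma'$ depends only on $\lambda$.

Finally let $\gamma=(\ln d)^{-1/2}$, with $d$ so large that
$\gamma\leq\delta$. As $\mu+\delta=1/2$, the convexity of $f$ and
eq.~(\ref{eq:crude}) give
\[
  f(\mu+\gamma)-\Delta\leq\Bigl(1-\frac\gamma\delta\Bigr)\Gamma'
     +\frac\gamma\delta\max_x g_{1/2}(x).
\]
By eqs.~(\ref{eq:converse}) and (\ref{eq:Ic2}),
$\Qs\leq\Rh+\Gamma'+o(1)$, uniformly in the group $A$. Comparison with
eq.~(\ref{eq:lower}) proves the theorem for any $0<\kappa<\Gamma-\Gamma'$.
\end{proof}

\subsection{Prime dimension and fixed noise}

From now on $d$ is prime. Subgroups of $V^n$ are then vector spaces over
$\mathbb{F}_d$, and $k_i(T)\in\{1,d,d^2\}$.

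\begin{proof}[Proof of Theorem~\ref{thm:prime}]
Let $t\leq\lambda$, and generate an error $e$ for $\No_t$ as follows: choose
$T$ with density $t$, and let $e$ vanish on $T$ and be uniform elsewhere.
Given $T$, the coset $e+C$ is uniform on $(S_T)^\perp/C$, a group of order
$|S|/|S_T|$. Let $J$ be the union of the supports of the elements of $S_T$.
Since $S_T=S_J$, the conditional law of $e+C$ depends only on $J$. Thus
\[
  H(e+C)\leq H(J)+\ln|S|-nf(t).
\]
The channel $\No_t$ is a degraded version of $\No_\lambda$, so
eq.~(\ref{eq:syndrome}), applied to $\No_t$, yields
\begin{equation}
  \label{eq:HJ}
  f(t)-\Delta\leq H(J)/n\leq\ln2 .
\end{equation}

If $i\in J$ then $k_i(T)>1$, and so $k_i(T)\geq d$. By
eq.~(\ref{eq:fprime}), $\EE|J|\leq nf'(t)/\ln d$. For $\theta>0$, comparison
with the distribution on sets proportional to $\exp(-\theta|J|)$ gives
$H(J)\leq\theta\,\EE|J|+n\exp(-\theta)$. Hence the function
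$y(t)=f(t)-\Delta-\exp(-\theta)$ satisfies
\[
  y(t)\leq\frac{\theta}{\ln d}\,y'(t)\qquad\text{for }t\leq\lambda .
\]
In other words, $y(t)\exp(-t\ln d/\theta)$ is non-decreasing there. Take
$\theta=\sqrt{\delta\ln d}$. Since $y(\lambda)\leq\ln2$ by
eq.~(\ref{eq:HJ}), we get $y(1/2)\leq(\ln 2)\exp(-\theta)$.

Eq.~(\ref{eq:Ic2}) with $\gamma=\delta$ now reads
\[
  \frac1nI_c(S)-\Rh\leq(1+\ln2)\exp(-\theta)+\exp(-\theta^2)\leq3\exp(-\theta),
\]
where we used $\theta^2\geq\theta-1/4$. The other assertions follow from
section~\ref{sec:gauss}.
\end{proof}

\subsection{Prime dimension and noise close to one half}

When $\delta=d^{-\alpha}$, the error terms above are far larger than the
capacity. We need a bound proportional to $\delta$. The next proposition
gives one in terms of the curvature of $f$ on a scale $b$, which we are free
to choose afterwards.

\begin{proposition}
  \label{prop:curvature}
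  Let $d$ be prime, $0<b\leq1/2$, $a=\lambda-b$ and $\beta=b/(1-a)$. Suppose
  that $0<c<1$ satisfies
  \begin{equation}
    \label{eq:contract}
    D(P^\beta)\leq(1-c)\beta D(P)\qquad\text{for all distributions $P$ on $V$,}
  \end{equation}
  and that $w:=2\delta/(cb)\leq1$. Then every stabiliser code obeys
  \[
    \frac1nI_c(S)\leq w\,\bigl[f(\lambda)-f(a)-bf'(a)\bigr].
  \]
\end{proposition}

Let us first see how this finishes the argument.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Fix a code and let $m(b)=[f(\lambda)-f(\lambda-b)]/b$. This lies between $0$
and $2\ln d$, and
\[
  -\frac{dm}{d\ln b}=\frac{f(\lambda)-f(a)-bf'(a)}{b}.
\]
As $b$ ranges over $[d^{-2\alpha/3},d^{-\alpha/3}]$, its logarithm ranges over
an interval of length $(\alpha/3)\ln d$. So for some such $b$ the displayed
quantity is at most $6/\alpha$.

For large $d$ we have $a\leq1/2$, hence $\beta\leq2b$ and
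$1+\beta(q-1)\leq3q\,d^{-\alpha/3}$. By Lemma~\ref{lem:contract},
eq.~(\ref{eq:contract}) then holds with $c=\alpha/7$. Also
$w\leq14d^{-\alpha/3}/\alpha\leq1$. How large $d$ must be depends only on
$\alpha$. The proposition gives
$I_c(S)/n\leq(2\delta/c)(6/\alpha)=84\,\delta/\alpha^2$. The bound on $\Qg$
was shown in section~\ref{sec:gauss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curvature}]
The hypotheses imply $b\geq2\delta$, so $0<a<1/2$. We replace the noise by
erasures whose probabilities depend on the code, and then show that these
erasures leave the receiver no better off than the environment.

\emph{Improving the observation.}
Choose a set $G$ of letters with density $a$. Revealing $G$ and applying
$\No_\beta$ to the other letters is at least as informative as
$\No_\lambda$, because $a+(1-a)\beta=\lambda$. Call a letter $i\notin G$
\emph{checked by $G$} if $k_i(G)>1$. This means that some element of $S$ is
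supported in $G\cup\{i\}$ and is non-zero at $i$.

For fixed $G$ and $0\leq s\leq1$, define an observation as follows. Letters
in $G$ are revealed, and checked letters pass through $\Er_\beta$. Each
unchecked letter passes through $\No_\beta$ with probability $s$, and
otherwise through $\Er_{\beta'}$, where
\[
  \beta'=(1-wc)\beta=\frac{b-2\delta}{1-a}.
\]
Write $\Delta_L(s)$ for the resulting relative entropies. At $s=1$ we have
only improved on $\No_\lambda$, so eqs.~(\ref{eq:logical}) and
(\ref{eq:Ic1}) give
\begin{equation}
  \label{eq:step1}
  I_c(S)+\ln N\leq\EE_G\bigl[\Delta_C(1)-\Delta_S(1)\bigr].
\end{equation}

\emph{Removing the noisy letters.}
Take $X$ uniform on $C$ and $U=X+S$. Fix an unchecked letter $i$. Let $P_S$
be the posterior of $X_i$ given the other outputs, and $P_C$ its posterior
given these and $U$. For $L=S,C$ put
\[
  a_L=\EE\,D(P_L^\beta),\qquad b_L=\beta\,\EE\,D(P_L).
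\]
By Lemma~\ref{lem:interp}, letter $i$ contributes $a_L-(1-wc)b_L$ to
$\Delta_L'(s)$.

The difference $a_C-a_S$ is the information about $U$ gained by observing
$X_i$ through $\No_\beta$, given the other outputs. The difference $b_C-b_S$
is the same for $\Er_\beta$. Data processing and eq.~(\ref{eq:contract})
therefore give
\[
  a_C-a_S\leq b_C-b_S,\qquad a_C\leq(1-c)\,b_C .
\]
Adding these with weights $1-w$ and $w$,
\[
  a_C-(1-w)a_S\leq(1-wc)b_C-(1-w)b_S\leq(1-wc)\bigl[b_C-(1-w)b_S\bigr].
\]
So $\Delta_C(s)-(1-w)\Delta_S(s)$ is non-increasing in $s$, and
\begin{equation}
  \label{eq:step2}
  \Delta_C(1)-\Delta_S(1)\leq\Delta_C(0)-\Delta_S(0)
     +w\bigl[\Delta_S(0)-\Delta_S(1)\bigr].
\end{equation}

To bound the last bracket, note that $\beta'\leq\beta$ implies
$\EE_G\Delta_S(0)\leq nf(\lambda)$. At $s=1$, discard the unchecked letters
and add the revealed checked ones to $G$ one at a time. As $k_i$ is
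non-decreasing,
\[
  \Delta_S(1)\geq\ln|S_G|+\beta\sum_{i\notin G}\ln k_i(G).
\]
We may sum over all $i\notin G$ here because unchecked letters contribute
zero. The value $k_i(G)$ does not depend on whether $i\in G$, and
$\beta(1-a)=b$. Averaging with eq.~(\ref{eq:fprime}), we find
\begin{equation}
  \label{eq:step3}
  \EE_G\bigl[\Delta_S(0)-\Delta_S(1)\bigr]
     \leq n\bigl[f(\lambda)-f(a)-bf'(a)\bigr].
\end{equation}

\emph{Exchanging receiver and environment.}
At $s=0$ the observation just reveals a random set $T$. Thus
$\EE_G[\Delta_C(0)-\Delta_S(0)]=\EE\,\nu(T)$, where
$\nu(T)=\ln|C_T|-\ln|S_T|$. By eqs.~(\ref{eq:step1})--(\ref{eq:step3}), it
is enough to show that $\EE\,\nu(T)\leq\ln N$.

The function $\nu$ is non-decreasing, by eq.~(\ref{eq:logical}). Since $C_T$
is the annihilator of the projection of $S$ onto $T$, we have
$|C_T|=q^{|T|}|S_{T^c}|/|S|$, and so
\begin{equation}
  \label{eq:cleaning}
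  \nu(T)+\nu(T^c)=2\ln N .
\end{equation}

We can generate $T$ in a way that treats $G$ symmetrically with a second set.
Assign each letter independently to $G$, $F$ or $M$, with probabilities $a$,
$a$ and $1-2a=2b-2\delta$. Let $p=b/(2b-2\delta)\in[1/2,1]$. Starting from
$G$, add each letter of $M$ with probability $p$ if it is checked by $G$, and
with probability $1-p$ if it is not. Conditionally on $G$, letters are then
added independently with probabilities $\beta$ and $\beta'$ respectively, as
required. Define $T'$ by the same rule with $F$ in place of $G$. It has the
same law as $T$.

Condition on $G,F,M$. Both $T^c$ and $T'$ consist of $F$ and of independently
selected letters of $M$. A letter is selected for $T^c$ with probability $p$
unless it is checked by $G$. It is selected for $T'$ with probability $1-p$
unless it is checked by $F$. So it is at least as likely to be in $T^c$ as in
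$T'$, unless it is checked by both sets.

We claim that a letter $i$ checked by both has no effect on $\nu$. Precisely,
$\nu(K\cup\{i\})=\nu(K)$ whenever $F\subseteq K\subseteq F\cup M$ and
$i\notin K$. Choose $u\in S_{G\cup\{i\}}$ and $u'\in S_{F\cup\{i\}}$, both
non-zero at $i$. Every $v\in C_{K\cup\{i\}}$ commutes with $u$, and their
supports can meet only at $i$. So $v_i$ commutes with $u_i$. As
$V=\mathbb{F}_d^2$, this forces $v_i$ onto the line spanned by $u_i$. In
particular $u'_i$ spans that same line. Both $C_{K\cup\{i\}}$ and
$S_{K\cup\{i\}}$ thus project onto this line. Adding $i$ multiplies both
$|C_K|$ and $|S_K|$ by $d$, which proves the claim.

The claim and the monotonicity of $\nu$ give
$\EE\,\nu(T^c)\geq\EE\,\nu(T')=\EE\,\nu(T)$. By eq.~(\ref{eq:cleaning}),
$\EE\,\nu(T)\leq\ln N$.
\end{proof}

\section{Conclusion}

In large dimension, and in the noise ranges of
Theorems~\ref{thm:all}--\ref{thm:ratio}, stabiliser codes do not achieve the
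capacity of the depolarising channel. They are already beaten by the
single-letter coherent information. The feature of the Gaussian ensemble
responsible for this is its dependence on the input state: it can confine
each letter to a subspace of any dimension, and no stabiliser code of any
length fully reproduces the benefit.

Our bounds concern stabiliser codes for a Pauli group of the whole input
space. They do not apply to a stabiliser code concatenated with a
non-stabiliser inner code, and confining each letter to a subspace is the
simplest such inner code. The dimensions our estimates require are very
large. The gap that we prove for multi-qubit codes is small: at
$\lambda=2/3$, eq.~(\ref{eq:Gammaprime}) gives
$\Gamma-\Gamma'\approx2\times10^{-4}$.

The main open problem is whether $\Qs<Q$ for the depolarising channel on a
single qubit. It would also be interesting to know whether
Theorem~\ref{thm:ratio} can be strengthened to $\Qs=0$ for $\alpha$ close to
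$1$, which would separate the noise thresholds as well as the rates.

\appendix

\section{Miscellaneous lemmas}

In this appendix $P$ is an arbitrary distribution on a set $V$ of $q=d^2$
elements.

\begin{lemma}
  \label{lem:capable}
  Let $X\sim P$, and let $Y$ be its output under $\No_\lambda$. For
  $0<\gamma\leq1$,
  \[
    I(X:Y)\geq(\lambda-\gamma)H(P)-d^{-\gamma}.
  \]
\end{lemma}
\begin{proof}
  Let $Z$ indicate whether the input was kept. Then
  $I(X:Y)\geq I(X:YZ)-H(Z|Y)=\lambda H(P)-H(Z|Y)$. Put $\eta=d^{-\gamma}$.
  We bound $H(Z|Y)$ by the cross entropy of the guess which, on seeing $y$,
  gives odds $P(y)^\gamma:\eta$ that the input was kept:
  \[
    H(Z|Y)\leq\lambda\sum_yP(y)\ln\bigl(1+\eta P(y)^{-\gamma}\bigr)
       +\frac\mu q\sum_y\ln\bigl(1+P(y)^\gamma/\eta\bigr).
  \]
  Since $1+\eta P(y)^{-\gamma}\leq(1+\eta)P(y)^{-\gamma}$, the first term is
  at most $\lambda(\gamma H(P)+\eta)$. By concavity of $x^\gamma$, the second
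  is at most $\mu q^{-\gamma}/\eta=\mu\eta$.
\end{proof}

\begin{lemma}
  \label{lem:identity}
  Let $v\sim P$ and $x=1/(qP(v))$. Then
  $tD(P)-D(P^\lambda)=\EE\,g_t(x)$, where
  $g_t(x)=(\lambda-t)\ln x+\varphi(1)-\varphi(x)$.
\end{lemma}
\begin{proof}
  We have $D(P)=-\EE\ln x$. The support of $P$ is a fraction $\EE\,x$ of $V$.
  Summing over the support and its complement separately,
  \[
    D(P^\lambda)=\EE\Bigl[(\lambda+\mu x)\ln\frac{\lambda+\mu x}{x}\Bigr]
       +(1-\EE\,x)\,\mu\ln\mu
       =\EE\bigl[\varphi(x)-\varphi(1)-\lambda\ln x\bigr].\qedhere
  \]
\end{proof}

\begin{lemma}
  \label{lem:contract}
  For $0<\beta<1$ and $\tau=\ln\bigl(1+\beta(q-1)\bigr)/\ln q$, we have
  $D(P^\beta)\leq\tau\beta D(P)$.
\end{lemma}
\begin{proof}
  With $\psi(z)=z\ln z-z+1$, we have $D(P)=q^{-1}\sum_v\psi(qP(v))$. It
  suffices to show that $\psi(1-\beta+\beta z)-\tau\beta\psi(z)\leq0$ on
  $[0,q]$. This function vanishes at $z=1$, and its derivative is
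  $\beta[\ln(1-\beta+\beta z)-\tau\ln z]$. The bracket is convex in $\ln z$
  and vanishes at $z=1$ and $z=q$. It is therefore non-negative on $(0,1]$
  and non-positive on $[1,q]$, so the maximum is at $z=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LSD} S. Lloyd, Phys. Rev. A \textbf{55}, 1613 (1997);
P. W. Shor, lecture at the MSRI Workshop on Quantum Computation (2002);
I. Devetak, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).

\bibitem{HSW} P. Hayden, P. W. Shor and A. Winter, ``Random quantum codes from
Gaussian ensembles and an uncertainty relation'', Open Syst. Inf. Dyn.
\textbf{15}, 71 (2008).

\bibitem{decoder} J. M. Renes and J.-C. Boileau, Phys. Rev. A \textbf{78},
032335 (2008); Y. Nakata, T. Matsuura and M. Koashi, arXiv:2210.06661.

\bibitem{stabiliser} D. Gottesman, Phys. Rev. A \textbf{54}, 1862 (1996);
A. R. Calderbank, E. M. Rains, P. W. Shor and N. J. A. Sloane, Phys. Rev.
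Lett. \textbf{78}, 405 (1997).

\bibitem{converse} B. Schumacher and M. A. Nielsen, Phys. Rev. A \textbf{54},
2629 (1996); H. Barnum, E. Knill and M. A. Nielsen, IEEE Trans. Inf. Theory
\textbf{46}, 1317 (2000).

\bibitem{Hamada} M. Hamada, ``Information rates achievable with algebraic
codes on quantum discrete memoryless channels'', IEEE Trans. Inf. Theory
\textbf{51}, 4263 (2005); arXiv:quant-ph/0207113.

\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and
W. K. Wootters, Phys. Rev. A \textbf{54}, 3824 (1996).

\bibitem{erasure} C. H. Bennett, D. P. DiVincenzo and J. A. Smolin, Phys. Rev.
Lett. \textbf{78}, 3217 (1997).

\bibitem{degenerate} D. P. DiVincenzo, P. W. Shor and J. A. Smolin, Phys. Rev.
A \textbf{57}, 830 (1998); G. Smith and J. A. Smolin, Phys. Rev. Lett.
\textbf{98}, 030501 (2007).

\bibitem{CSScap} ``The capacity of CSS and stabilizer codes over Pauli
channels'', arXiv:2612.20408.

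\bibitem{lownoise} ``On the low-noise quantum capacity of the depolarizing
channel'', arXiv:2612.27233.

\bibitem{MaoFang} H. Mao and K. Fang, ``Quantum capacity of all low-noise
channels: exact solution and high orders'', arXiv:2612.20522.

\bibitem{Tomamichel} M. Tomamichel, ``A strong converse for stabilizer codes
over Pauli channels via the blowing-up lemma'', arXiv:2607.23450.

\bibitem{nonadditive} E. M. Rains, R. H. Hardin, P. W. Shor and
N. J. A. Sloane, Phys. Rev. Lett. \textbf{79}, 953 (1997).

\bibitem{symmetric} A. Agarwal \emph{et al.}, ``Enhanced quantum capacity
thresholds from symmetry'', arXiv:2605.09138; R. G. Ahmed \emph{et al.},
``A depolarizing choir sings in Gaussian harmony'', arXiv:2609.39747.

\bibitem{nomagic} J. Li, W. Xie, J. Wu, H. Chen and X.-Y. Li, ``Entanglement
theory without magic'', arXiv:2608.18440.

\bibitem{broadcast} I. Csisz\'ar and J. K\"orner, IEEE Trans. Inf. Theory
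\textbf{24}, 339 (1978); A. El Gamal, IEEE Trans. Inf. Theory \textbf{25},
166 (1979).

\bibitem{EXIT} A. Ashikhmin, G. Kramer and S. ten Brink, IEEE Trans. Inf.
Theory \textbf{50}, 2657 (2004).

\bibitem{DZ} N. Delfosse and G. Z\'emor, Quantum Inf. Comput. \textbf{13}, 793
(2013).

\bibitem{cleaning} S. Bravyi and B. Terhal, New J. Phys. \textbf{11}, 043029
(2009); B. Yoshida and I. L. Chuang, Phys. Rev. A \textbf{81}, 052302 (2010).

\bibitem{LM} M. G. Luby and M. Mitzenmacher, IEEE Trans. Inf. Theory
\textbf{51}, 120 (2005).

\end{thebibliography}

\end{document}
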